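# Localization of causal variants under unmeasured confounding in populations with known founder haplotypes

Claude

*Autonomous unpublished manuscript*

## Abstract

We present *KinkScan*, a method of genetic mapping that uses unobserved ancestral meioses as a randomized experiment. We consider $n$ subjects who descend, through an unknown pedigree of at most $T$ generations, from founders whose local haplotype motifs are known. Crossovers follow Haldane's model on a known map, and markers are inherited and read without error. *KinkScan* tests overlapping windows at many resolutions. Among windows where no ancestral haplotype contributes to more than $D$ subjects, it controls in finite samples the probability of reporting any window without a causal variant. The trait, population structure and environment are arbitrary. Assortative mating and bounded selection are allowed if the variants that drive them count as causal. For power, we assume a pedigree independent of the meioses, founders that carry the motifs exactly, and dense informative markers. An isolated causal marker with effect $\beta$ that is often heterozygous in the ancestors is then localized within order $D\log n/(nT\beta^2)$ Morgans, for $Dn^{\epsilon-1}\le\beta^2\le n^{-\epsilon}$. No method with the same error control can improve this order in general, even if there is no confounding and the pedigree is observed.

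## I. INTRODUCTION

Genetic mapping seeks short regions of the genome that contain causal variants. *KnockoffZoom* [1] pursues this goal by testing, at several resolutions, whether a block of markers is independent of the trait given all other markers. It uses knockoffs [2], so it needs no model for the trait. However, a causal reading of its findings requires a correct hidden Markov model (HMM) for the genotypes and the absence of unmeasured confounders. Later work has enriched the HMM to describe ancestry and relatedness [3], and has controlled the false discovery rate (FDR) across resolutions [4]. These methods still test conditional independence, which confounding can violate.

To our knowledge, the existing tests that withstand arbitrary confounding all rely on genotyped relatives. They include the transmission disequilibrium test [5] and the digital twin test [6], which localizes causal variants by resampling the meioses between parents and children. Such data are scarce, and they record few crossovers per subject. Population samples reflect many more crossovers, but they are exposed to stratification, assortative mating and parental effects [7].

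We show that the older crossovers can be used with a similar protection, even though neither the ancestors nor the pedigree are observed. We keep one ingredient of the HMM in [1], namely that haplotypes are mosaics of known motifs, and replace its Markov chain with Mendelian inheritance. Given bounds on the age of the population, on relatedness and on selection, we obtain finite-sample error control for causal hypotheses (Theorem 1). Under further conditions on the pedigree, the markers and the effect, the resolution is of the best possible order (Theorems 2 and 3).

Several ideas come from earlier work. Treating meiosis as an experiment, conditional on inheritance outside a region, is the principle of [6]. In known crosses and family designs, the expected linkage signal has a corner at the trait locus [8], flanking markers screen off other loci [9], the localization error is of order $1/n$ [10], and extra generations reduce it [11]. Separating a kink from a smooth background is the basis of regression kink designs [12]. We also use betting e-values [13, 14] and an adaptive form of Finner's inequality [15]. Our contribution is to show that, in an unknown pedigree, all confounding enters through polynomials of low degree, and to turn this fact into a valid test with optimal resolution.

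## II. RESULTS

### A. *KinkScan*

Consider a window of width $w$ that contains no causal variant. Imagine knowing the entire history of the population, except where the crossovers inside this window fell. This information determines the pedigree and the phenotypes, while the hidden crossover positions remain independent and uniform. Consequently, the probability that a subject inherits position $t$ from a given founder is a polynomial in $t$ (Supplement, Lemma 1). Its coefficients are unknown and may be related to the trait in any way. Its degree is at most the largest number of crossovers along a line of descent, which is small when $Tw$ is small.

A causal variant leaves a different trace. The allele of a recombinant haplotype changes abruptly as its crossover passes the variant, so the association between trait and ancestry has a kink there.

*KinkScan* solves a linear program to find weights $c_j$ for the markers in each window. These weights cancel every founder motif multiplied by a polynomial of low degree, and they respond to a kink at the center. Each subject receives a score $U_i=\sum_j c_jX_{ij}$, computed from unphased genotypes. For phenotypes $Y_i\in[-1,1]$, the evidence against the null hypothesis is

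$$\prod_{i=1}^n(1+\lambda Y_iU_i)^{1/D},$$

averaged over a grid of values of $\lambda$. The exponent accounts for subjects who inherit the same ancestral material (Online Methods B).

### B. Causal hypotheses and population structure

Conditioning on the rest of the genome does not remove confounding, even if the genotype distribution is known. For example, suppose that each subject belongs with equal probability to one of two groups. In the first, $Y=1$ and each parent carries one all-0 and one all-1 haplotype. In the second, $Y=-1$ and the parents carry only all-0 haplotypes. No variant is causal. Among subjects whose genotypes vanish outside a window, $Y=1$ has probability at most one half. Yet $Y=1$ for all of those with a nonzero genotype inside it. Double crossovers produce such subjects with probability of order $w^2$, so the conditional null hypothesis is false in every window.

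Our null hypothesis is instead that the window contains no causal variant. Theorem 1 controls errors for this hypothesis simultaneously over all windows that satisfy the relatedness bound. In particular, one may keep only the narrowest findings without losing the guarantee. If genotypes influence mating, survival or enrollment, a discovery may point to a variant that affects one of these rather than the trait.

### C. Power and resolution

The lineages of the sample contain about $2nTw$ crossovers in a window of width $w$, and up to $D$ subjects may share each one. Theorem 2 and Corollary 1 show that, under their assumptions, a variant with effect $\beta$ is detected in a window of width

$$w\asymp\frac{D\log n}{nT\beta^2}.$$

The bounded contributions of the environment and of variants outside the window can be arbitrary.

Theorem 3 gives a matching lower bound in an unconfounded population whose pedigree and meioses are all revealed. Thus, in this regime, protection against confounding costs only a constant factor in worst-case resolution. For fixed $D$, the width is $T$ times smaller than the limit for a single generation of meioses, which is the randomization used by a trio design.

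## III. DISCUSSION

Our results trade genotyped parents for knowledge of the founders. Some such knowledge is necessary. If the founders are unrestricted, the subjects could be founders themselves, and any joint law of genotypes and phenotypes could arise without causal variants. Our model is closest to recently admixed populations and to outbred stocks derived from a few lines. It is less suited to old populations with very many local haplotypes.

We assume a single known genetic map, no crossover interference, and no marker mutations or genotyping errors. Filtering subjects by their markers would make those markers causal in our sense. Validity is proved under selection and with noisy motifs, but power is not. This study is theoretical, and its constants have not been optimized. Sex-specific maps and uncertain founder panels are the most pressing extensions for practical use.

## ONLINE METHODS

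### A. Formally defining the model and the hypotheses

The genome is an interval $[0,L]$, measured in Morgans, with markers at known positions $t_1\le\dots\le t_p$. Several chromosomes require only a change of notation.

Haplotypes are labeled by positive integers. Each label $v$ has an *inheritance process* $\xi_v:[0,L]\to\{0,1\}$. It starts from a fair bit and switches at the points of a unit-rate Poisson process, its *crossovers*. These processes are independent of each other and of a random element $W$. The latter collects the environments, the chance events in mating and sampling, and the founders' alleles at causal variants.

A *pedigree* is a finite set of haplotypes. Each haplotype $v$ is either a *founder* or has two parental haplotypes $v^0,v^1<v$, carried by the parent who transmitted it. In the second case we also call $v$ a *meiosis*, and $v$ copies $v^{\xi_v(t)}$ at position $t$. Following these steps from a haplotype $u$ to a founder gives the *lineage* of $u$ at $t$. The allele $H_{uj}\in\{0,1\}$ is that of the founder reached at $t_j$.

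Each of $n\ge2$ subjects has two haplotypes $u,u'$, genotypes $X_{ij}=H_{uj}+H_{u'j}$, and a phenotype $Y_i\in[-1,1]$. Identical twins have the same pair, and sums over sampled haplotypes always have $2n$ terms. We observe only $X$ and $Y$.

We fix a family $\mathcal G$ of $M$ closed intervals, called *windows*, which may overlap. Each has a *central marker* at its midpoint, indexed by $*$. We write $j\in G$ when $t_j\in G$.

**Assumption 1 (causal variants).** There is a fixed finite set $\mathcal C\subset[0,L]$ such that the pedigree, the subjects and $Y$ are functions of $W$ and $(\xi_v(t))_{v\ge1,\,t\in\mathcal C}$.

A window is *null* if it is disjoint from $\mathcal C$. The causal variants need not be markers. A phenotype may depend on ancestry, on the environment, and on the causal genotypes of anyone in the pedigree.

**Assumption 2 (founders).** The set of founders is determined by $W$. Given $W$, their allele vectors are independent of each other and of the inheritance processes. Each window $G$ has a known finite set $\Theta_G$ of *motifs* $\theta=(\theta_j)_{j\in G}$, with entries in $[0,1]$. If $G$ is null, the conditional mean of each founder's alleles on $G$ belongs to $\Theta_G$.

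The motif of each founder is unknown. If the founders' alleles are part of $W$, the assumption only says that $\Theta_G$ lists their sequences.

**Assumption 3 (history).** One of the following holds, with known $T\ge1$ and $\Omega$.

(a) The pedigree and the subjects are functions of $W$, and every path from a sampled haplotype to a founder has at most $T$ meioses. Here $\Omega=2n$.

(b) There are discrete generations $0,\dots,T$, with at most $n_0$ founding individuals and with the subjects in generation $T$. Given the pedigree and meioses up to generation $g$, each individual in generation $g$ transmits on average at most $2\rho$ haplotypes, where $\rho\ge1$. Given also the parentage of generation $g+1$, the meioses that produce it have their unconditional law. Here $\Omega=2n_0\rho^T$.

Case (b) places no restriction on mate choice or on which members of generation $T$ are enrolled.

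**Definition 1 (sharing).** For each haplotype $v$ in the pedigree, count the subjects who have a lineage through $v$ at some marker of $G$. Let $D_G$ be the largest count, and let $D'_G$ be the largest count among founders.

### B. The testing procedure

**Algorithm 1 (*KinkScan*).** Choose $\alpha\in(0,1)$ and an integer $D\ge1$. For each window $G=[a,a+w]$, put $x_j=(t_j-a)/w$ and proceed as follows.

1. Let $d=d_G$ be the least positive integer such that
$$\Omega\left(\frac{2eTw}{d+1}\right)^{d+1}\le\frac{\alpha}{2M}.$$

2. Find the largest $\gamma=\gamma_G\in[0,1]$, and corresponding weights with $\sum_{j\in G}|c_j|\le1/2$, such that for every $\theta\in\Theta_G$,
$$\sum_{j\in G}c_j\theta_jx_j^k=0\qquad(k=0,\dots,d),\tag{1}$$
$$-\frac12\sum_{j\in G}c_j\theta_j\left|x_j-\tfrac12\right|=\gamma\,\theta_*.\tag{2}$$

3. Put $U_i=\sum_{j\in G}c_jX_{ij}\in[-1,1]$ and $\Lambda=\{\pm2^{-k}:1\le k\le\lceil\log_2n\rceil\}$. Compute
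$$E_G(\lambda)=\prod_{i=1}^n(1+\lambda Y_iU_i)^{1/D},\qquad E_G=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}E_G(\lambda).$$

4. Report $G$ if $E_G\ge2M/\alpha$.

The linear program in step 2 is always feasible, with $c=0$ and $\gamma=0$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(a) The probability that Algorithm 1 reports a null window with $D_G\le D$ is at most $\alpha$.*

*(b) The probability that it reports a null window with $2^{d_G}D'_G\le D$ is at most $\alpha$.*

*(c) Any data-dependent set $\hat S\subseteq\mathcal G$ with $E_G\ge2M/(\alpha|\hat S|)$ for all $G\in\hat S$ has FDR at most $\alpha+\mathbb P[\max_GD_G>D]$.*

Part (b) is useful when identity by descent from the founders is observed. Discarding the windows that fail its condition then controls the family-wise error rate with no assumption on relatedness.

### C. The attainable resolution

Call a meiosis $v$ *heterozygous* if $v^0$ and $v^1$ differ at the central marker of $G$. Count the heterozygous meioses on the lineage of each sampled haplotype at that marker, and let $h_G$ be the total divided by $2nT$.

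**Theorem 2.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let Assumption 3(a) hold, let $G$ have width $w$, and let $\beta,h\in(0,1]$. Suppose that a function $W_0$ of $W$ determines the pedigree, the subjects, the founders' alleles on $G$, and a partition of the subjects into households of size at most $D$. Suppose also that:*

*(i) the alleles of each founder on $G$ form an element of $\Theta_G$;*

*(ii) given $W_0$ and all inheritance processes $\xi$, the phenotypes of different households are independent, and*
$$\mathbb E[Y_i\mid W_0,\xi]=\mu_i+\beta_iX_{i*},$$
*where $\mu_i$ and $\beta_i$ depend only on $W_0$ and on $\xi$ outside $G$;*

*(iii) either all $\beta_i$ or all $-\beta_i$ lie in $[\beta,2\beta]$.*

*If*
$$\frac{C_\eta D\log(Mn/\alpha)}{n\beta^2\gamma_G^2h^2}\le Tw\le\frac{\gamma_Gh}{C_\eta},\tag{3}$$
*then*
$$\mathbb P[G\text{ is not reported},\ D_G\le D,\ h_G\ge h]\le\eta+\alpha/M.\tag{4}$$

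The number $\gamma_G$ can be computed before seeing the data. It is large when the markers distinguish the motifs locally.

**Definition 2.** Let $\theta^1,\dots,\theta^r$ be the nonzero motifs of $G$. They are *$\sigma$-resolved at scale $\delta$* if, for every $y\in\mathbb R^r$, each subinterval of $G$ of length $\delta w$ contains a marker $j$ with $|\sum_ky_k\theta_j^k|\ge\sigma\|y\|_1$.

For example, dense markers that indicate one of two ancestries give $\sigma=1$.

**Proposition 1.** *There is an absolute constant $b>0$ such that $\gamma_G\ge b\sigma/(8d_G)$ whenever the motifs are $\sigma$-resolved at scale $\sigma/(8d_G^2)$, with $0<\sigma\le1$.*

For the lower bound, consider $n/D$ independent groups of $D$ identical twins. The ancestors of each of the $2n/D$ distinct haplotypes form a separate complete binary tree of depth $T$. Each founder is independently all-0 or all-1, with equal probability. Choose $2s$ marker positions $t_k^0,t_k^1$, for $k\le s$, pairwise more than $w$ apart and with $|t_k^0-t_k^1|\le2w$. For $\zeta\in\{0,1\}^s$, the causal positions are $t_k^{\zeta_k}$. Given all the genetic data, each group independently receives a common phenotype in $\{-1,1\}$ with mean

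$$\beta\sum_{k=1}^s\big(X(t_k^{\zeta_k})-1\big),\qquad 0<\beta\le\frac1{2s},$$

where $X(t)$ is its genotype at $t$.

**Theorem 3.** *Consider any procedure that reports intervals, possibly using the pedigree, the founders and all inheritance processes. Suppose that, for every $\zeta$, it reports an interval without a causal position with probability at most $\alpha$. Let $\pi$ be the probability that $t_k^{\zeta_k}$ lies in a reported interval of length at most $w$, averaged over $\zeta$ and $k$. Then*
$$\pi\le\alpha+\frac{3nTw\beta^2/D+\log2}{\log(s/\alpha)}.$$

**Corollary 1.** *Fix $\alpha,\eta,\epsilon\in(0,1)$ and $\sigma,h\in(0,1]$. Let $M$ be bounded by a fixed power of $n$, let $Dn^{\epsilon-1}\le\beta^2\le n^{-\epsilon}$, and put $w_n=D\log n/(nT\beta^2)$. There are constants $C,c,\delta>0$ such that the following hold for large $n$.*

*(a) In the setting of Theorem 2, with conditions (i)–(iii), the bound (4) holds if $Cw_n\le w\le2Cw_n$ and the motifs are $\sigma$-resolved at scale $\delta$.*

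*(b) In Theorem 3, with $s=\lfloor n^{\epsilon/4}\rfloor$ and $w=cw_n$, we have $\pi\le\alpha+\eta$.*

The algorithm does not need to know $\beta$. If $p$ and $T$ are polynomial in $n$, one may center windows of all dyadic widths between $1/(nT)$ and $1$ at every marker.

With dense markers and well-separated pairs, the populations of Theorem 3 satisfy the conditions of part (a), with $\sigma=1$ and $D_G=D$. There, $h_G$ is an average of $2nT/D$ independent fair bits, so $h_G\ge1/4$ with probability tending to one. The two bounds therefore match up to constants.

# Supplementary Material

## S1. THE GENEALOGY OF A WINDOW

Fix $G=[a,a+w]$, and let $N_v$ be the number of crossovers of $\xi_v$ in $G$. Almost surely, none falls on a marker or an endpoint.

A *path* $\tau$ from $u$ is a sequence $u=v_0,\dots,v_\ell$ that ends at a founder, with steps $v_{k+1}=v_k^{e_k}$, where $e_k\in\{0,1\}$. It is *admissible* if $e_k=\xi_{v_k}(a)$ whenever $N_{v_k}=0$. Every lineage at a position in $G$ is admissible. Put $N(\tau)=\sum_{k<\ell}N_{v_k}$. Let $K_u$ be the maximum of $N(\tau)$ over admissible paths from $u$, and let $K_G$ be the maximum of $K_u$ over sampled haplotypes.

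Let $\mathcal F$ be generated by $W$, the counts $N_v$, and the values $\xi_v(t)$ for $t\notin(a,a+w)$. In the setting of Theorem 2, replace $W$ by $W_0$. The points of a Poisson process in an interval are independent and uniform given their number. Hence the following property holds for null windows under Assumptions 1 and 2, and also for the window in Theorem 2.

**(R)** The pedigree and the subjects are $\mathcal F$-measurable. Given $\mathcal F$, the crossover positions in $G$ and the founders' allele vectors on $G$ are all independent. The positions are uniform, and founder $f$ has a mean vector $\theta^{(f)}\in\Theta_G$.

In particular, each $K_u$ is $\mathcal F$-measurable. We write $V_u=\sum_{j\in G}c_jH_{uj}$, so that $U_i=V_u+V_{u'}$.

**Lemma 1.** *Under (R), there are $\mathcal F$-measurable polynomials $P_{uf}$, of degree at most $K_u$, such that*
$$\mathbb E[H_{uj}\mid\mathcal F]=\sum_f\theta^{(f)}_jP_{uf}(x_j),\qquad j\in G.$$
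*Consequently, $\mathbb E[V_u\mid\mathcal F]=0$ if $K_u\le d$.*

**Lemma 2.** *Under (R), let $f_i$ be a bounded nonnegative function of $(X_{ij})_{j\in G}$, which may also depend on $\mathcal F$. Then*
$$\mathbb E\Big[\mathbb 1\{D_G\le D\}\prod_if_i^{1/D}\,\Big|\,\mathcal F\Big]\le\prod_i\mathbb E[f_i\mid\mathcal F]^{1/D}.$$

Finner's inequality [15] would require a bound on the number of subjects who *could* inherit from an ancestor. Lemma 2 involves only those who actually do.

**Lemma 3.** *Under Assumption 3, for every integer $k\ge2Tw$,*
$$\mathbb P[K_G\ge k]\le\Omega\,(2eTw/k)^k.$$
*In case (a), each sampled haplotype satisfies $\mathbb P[K_u\ge k]\le(2eTw/k)^k$.*

## S2. MATHEMATICAL PROOFS

*Proof of Lemma 1.* Given $\mathcal F$, the number of crossovers of $v$ in $[a,a+xw]$ is binomial with parameters $N_v$ and $x$. Therefore,
$$\mathbb P[\xi_v(a+xw)=\xi_v(a)\mid\mathcal F]=\frac{1+(1-2x)^{N_v}}2.$$
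The meioses on a path are distinct, hence conditionally independent. The conditional probability that the lineage at $a+xw$ equals $\tau$ is thus
$$\prod_{k<\ell}\mathbb P[\xi_{v_k}(a+xw)=e_k\mid\mathcal F].$$
This vanishes if $\tau$ is not admissible. Otherwise it is a polynomial in $x$ of degree at most $N(\tau)$. Let $P_{uf}$ be its sum over paths that end at $f$. The first claim follows because the founders' alleles are conditionally independent of the lineages. The second follows from (1). □

*Proof of Lemma 2.* We condition on $\mathcal F$ throughout. List the haplotypes in decreasing order, $v_1>\dots>v_m$. Let $\omega_k$ be the restriction of $\xi_{v_k}$ to $G$ if $v_k$ is a meiosis, and its allele vector on $G$ if it is a founder. The $\omega_k$ are independent and determine all genotypes on $G$. Put $\mathcal A_k=\sigma(\omega_1,\dots,\omega_k)$ and $F_{ik}=\mathbb E[f_i\mid\mathcal A_k]$.

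Let $S_k$ be the set of subjects with a lineage through $v_k$ at a marker of $G$. Labels decrease along lineages, so $S_k$ is $\mathcal A_{k-1}$-measurable. Fix values of $\omega_1,\dots,\omega_{k-1}$ for which $i\notin S_k$. The genotypes of subject $i$ on $G$ then do not depend on $\omega_k$. By independence, $F_{ik}=F_{i,k-1}$.

If $|S_k|\le D$, apply Hölder's inequality with $D$ factors, of which $D-|S_k|$ equal one. This gives
$$\mathbb E\Big[\prod_{i\in S_k}F_{ik}^{1/D}\,\Big|\,\mathcal A_{k-1}\Big]\le\prod_{i\in S_k}F_{i,k-1}^{1/D}.$$
It follows that
$$\Pi_k=\mathbb 1\{|S_1|\le D,\dots,|S_k|\le D\}\prod_iF_{ik}^{1/D}$$
is a supermartingale. The claim is the inequality $\mathbb E[\Pi_m]\le\Pi_0$. □

*Proof of Lemma 3.* For $z\ge1$, let $Z_v$ be the sum of $z^{N(\tau)}$ over admissible paths from $v$. Founders have $Z_v=1$. For a meiosis,
$$Z_v=\begin{cases}Z_{v^{\xi_v(a)}},&N_v=0,\\ z^{N_v}(Z_{v^0}+Z_{v^1}),&N_v\ge1.\end{cases}$$
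The bit $\xi_v(a)$ is fair and independent of $N_v\sim\text{Poisson}(w)$. Averaging $Z_v$ over $\xi_v$ alone gives
$$\frac{Z_{v^0}+Z_{v^1}}2\,e^{-w}(2e^{zw}-1)\le\frac{Z_{v^0}+Z_{v^1}}2\,e^{2zw},\tag{S1}$$
where we used $2y-1\le y^2$.

In case (a), condition on $W$. Then $Z_{v^0}$ and $Z_{v^1}$ depend only on processes with labels below $v$. Induction on the length of the longest path gives $\mathbb E[Z_u]\le e^{2zwT}$ for each sampled haplotype.

In case (b), let $\Sigma_g$ be the sum of $Z_v$ over generation $g$. By (S1), each transmission from an individual contributes on average at most $e^{2zw}/2$ times the sum of that individual's two values. The bound on transmissions then gives $\mathbb E[\Sigma_{g+1}]\le\rho e^{2zw}\mathbb E[\Sigma_g]$. Thus $\mathbb E[\Sigma_T]\le\Omega e^{2zwT}$.

In both cases $K_u\ge k$ implies $Z_u\ge z^k$. Markov's inequality with $z=k/(2Tw)$ completes the proof. □

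*Proof of Theorem 1.* The choice of $d_G$ forces $d_G+1>2Tw$. By Lemma 3 and a union bound, the event $\mathcal K=\{K_G\le d_G\text{ for all }G\}$ has probability at least $1-\alpha/2$.

Let $G$ be null. By Assumption 1, $Y$ is $\mathcal F$-measurable. If $K_G\le d_G$, Lemma 1 gives $\mathbb E[1+\lambda Y_iU_i\mid\mathcal F]=1$ for all $i$. Applying Lemma 2 and averaging over $\lambda$, we obtain
$$\mathbb E\big[E_G\,\mathbb 1\{K_G\le d_G,\ D_G\le D\}\big]\le1.\tag{S2}$$
By Markov's inequality and a union bound, the probability that $\mathcal K$ holds and a null window with $D_G\le D$ is reported is at most $\alpha/2$. This proves (a).

For (b), suppose that $\mathcal K$ holds and that $v$ lies on a sampled lineage in $G$. Then $K_v\le d_G$. Admissible paths branch only at meioses with crossovers, so at most $2^{d_G}$ of them start from $v$. Every subject counted at $v$ is also counted at the endpoint of one of these paths. Hence $D_G\le2^{d_G}D'_G$ on $\mathcal K$, and the preceding bound applies.

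For (c), we argue as in [14]. On $\mathcal K\cap\{\max_GD_G\le D\}$, the false discovery proportion is at most
$$\frac{\alpha}{2M}\sum_{G\text{ null}}E_G\,\mathbb 1\{K_G\le d_G,\ D_G\le D\}.$$
Its expectation is at most $\alpha/2$ by (S2). Outside that event, the proportion is at most one. □

*Proof of Theorem 2.* Since $\Lambda$ is symmetric, we may assume that $\beta_i>0$. We take $C_\eta$ as large as needed, depending only on $\eta$. In particular, (3) gives $eTw\le1/2$.

*Step 1: reduction to a conditional mean.* Let $0<\lambda\le1/2$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Hence
$$\mathbb E[(1+\lambda Y_iU_i)^{-1}\mid W_0,\xi]\le f_i:=1-\lambda(\mu_i+\beta_iX_{i*})U_i+2\lambda^2U_i^2.$$
Independence across households and Hölder's inequality within them give
$$\mathbb E[E_G(\lambda)^{-1}\mid W_0,\xi]\le\prod_if_i^{1/D}.$$
Define the $\mathcal F$-measurable quantities
$$A=\sum_i\mathbb E[(\mu_i+\beta_iX_{i*})U_i\mid\mathcal F],\qquad R=\sum_u\mathbb 1\{K_u\ge1\},$$
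where $u$ ranges over sampled haplotypes. If $K_u=0$, then $u$ copies a single motif on $G$, so $V_u=0$ by (1). Thus $\sum_iU_i^2\le R$. Lemma 2 and $1+y\le e^y$ now yield
$$\mathbb E\big[\mathbb 1\{D_G\le D\}E_G(\lambda)^{-1}\mid\mathcal F\big]\le\exp\{-(\lambda A-2\lambda^2R)/D\}.\tag{S3}$$

*Step 2: the contribution of one crossover.* Suppose that $K_u=1$. Then all lineages of $u$ in $G$ pass through one meiosis with one crossover, and both of its parental haplotypes copy single motifs on $G$. So $u$ carries a motif $\theta$ to the left of a uniform point $x\in[0,1]$, and a motif $\theta'$ to its right. By (1),
$$V_u=\sum_{j:\,x_j<x}c_j(\theta_j-\theta'_j),\qquad H_{u*}=\theta'_*+(\theta_*-\theta'_*)\mathbb 1\{x>\tfrac12\}.$$
Since $\mathbb E[V_u\mid\mathcal F]=0$,
$$\mathbb E[H_{u*}V_u\mid\mathcal F]=(\theta_*-\theta'_*)\sum_jc_j(\theta_j-\theta'_j)\big(1-\max\{x_j,\tfrac12\}\big)=\gamma(\theta_*-\theta'_*)^2.\tag{S4}$$
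The last equality follows from (1) and (2), because $1-\max\{x,\frac12\}$ differs from $-\frac12|x-\frac12|$ by an affine function. Thus (S4) equals $\gamma$ if the meiosis is heterozygous, and zero otherwise.

Now let a subject have $K_u,K_{u'}\le1$, and consider the cross term $\mathbb E[H_{u'*}V_u\mid\mathcal F]$. If both haplotypes descend from the same crossover, they agree on $G$, and the cross term equals (S4). Otherwise they are conditionally independent, and it vanishes. In either case it is nonnegative.

*Step 3: summing over subjects.* For each sampled haplotype, count the heterozygous meioses with $N_v\ge1$ on its lineage at the central marker. Let $J$ be the total, and put $B=\sum_uK_u\mathbb 1\{K_u\ge2\}$.

On $\{K_G\le d\}$, Lemma 1 removes every $\mu_i$ from $A$. By Step 2, a subject with $K_u,K_{u'}\le1$ contributes to $A$ at least $\beta\gamma$ times their contribution to $J$. There are at most $B/2$ other subjects. Together they contribute at most $2B$ to $J$, and each contributes at least $-4\beta$ to $A$. Therefore,
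$$A\ge\beta\gamma(J-2B)-2\beta B\ge\beta(\gamma J-4B)\quad\text{on }\{K_G\le d\}.\tag{S5}$$

*Step 4: counting crossovers.* We have $K_u\ge1$ only if the lineage of $u$ at $a$ contains a meiosis with $N_v\ge1$. Hence $\mathbb E[R]\le2nTw$. With $R_0=8nTw/\eta$, Markov's inequality gives $\mathbb P[R>R_0]\le\eta/4$.

Lemma 3 gives $\mathbb P[K_u\ge k]\le(eTw)^k$ for $k\ge2$. Consequently,
$$\mathbb E[B]\le2n\Big(2(eTw)^2+\sum_{k\ge3}(eTw)^k\Big)\le45n(Tw)^2.$$
By (3),
$$\mathbb P[B>\gamma hnTw/16]\le\frac{720\,Tw}{\gamma h}\le\frac\eta4.$$

Next, condition on $W_0$ and on all $\xi_v(t_*)$. Because the initial bits are fair, the $N_v$ remain independent Poisson variables with mean $w$. We can write $J=\sum_vm_v\mathbb 1\{N_v\ge1\}$. Here $m_v$ is the number of sampled lineages through $v$ at $t_*$ if $v$ is heterozygous, and zero otherwise. These weights are now fixed, and $\sum_vm_v=2nTh_G$.

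The event $\{D_G\le D,\ h_G\ge h\}$ implies $\max_vm_v\le2D$ and $\sum_vm_v\ge2nTh$. For such weights, $J$ has conditional mean $\bar J\ge hnTw$, because $1-e^{-w}\ge w/2$. Its conditional variance is at most $2D\bar J$. Chebyshev's inequality and (3) give
$$\mathbb P[J<hnTw/2,\ D_G\le D,\ h_G\ge h]\le\frac{8D}{hnTw}\le\frac\eta4.$$

Put $A_0=\beta\gamma hnTw/4$ and $\mathcal E=\{A\ge A_0,\ R\le R_0\}\in\mathcal F$. Combining the three bounds with (S5) and Lemma 3,
$$\mathbb P[\mathcal E^c,\ D_G\le D,\ h_G\ge h]\le\frac{3\eta}4+\frac\alpha{2M}.\tag{S6}$$

*Step 5: choosing $\lambda$.* Let $\lambda_0=A_0/(4R_0)=\eta\beta\gamma h/128$. Condition (3) implies $\beta^2\gamma^2h^2\ge C_\eta(\log2)/n$, so $1/n\le\lambda_0\le1/2$. Hence some $\lambda\in\Lambda$ lies in $(\lambda_0/2,\lambda_0]$. On $\mathcal E$,
$$\lambda A-2\lambda^2R\ge\frac{\lambda_0A_0}4=\frac{\eta\beta^2\gamma^2h^2nTw}{2048}\ge\frac{\eta C_\eta}{2048}\,D\log\frac{Mn}\alpha.$$
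If $G$ is not reported, then $E_G(\lambda)<2M|\Lambda|/\alpha\le4Mn/\alpha$. By (S3) and Markov's inequality,
$$\mathbb P[G\text{ is not reported},\ D_G\le D,\ \mathcal E]\le4(Mn/\alpha)^{1-\eta C_\eta/2048}\le\eta/4,$$
since $Mn/\alpha\ge2$. Adding (S6) proves (4). □

*Proof of Proposition 1.* We use two classical facts about polynomials $q$ of degree at most $d$, where $d\ge1$.

- Markov's polynomial inequality [16]: on an interval of length $\ell$, $\|q'\|_\infty\le2d^2\|q\|_\infty/\ell$.
- Bernstein's theorem [17]: there is an absolute constant $b\in(0,1)$ such that $\max_{x\in[0,1]}\big||x-\frac12|-q(x)\big|\ge b/d$.

Consider the vector space of functions $g=(g_1,\dots,g_r)$ of the form
$$g_k(x)=q_k(x)-\tfrac12\nu_k|x-\tfrac12|,\qquad \deg q_k\le d,\quad\nu_k\in\mathbb R.$$
Define the linear maps $\Phi_j(g)=\sum_k\theta^k_jg_k(x_j)$ and $\Psi(g)=\sum_k\nu_k\theta^k_*$. Conditions (1) and (2) say that $\sum_jc_j\Phi_j=\gamma\Psi$. By the Hahn–Banach theorem, such weights exist with $\|c\|_1\le1/2$ provided that
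$$\gamma|\Psi(g)|\le\tfrac12\max_j|\Phi_j(g)|\quad\text{for all }g.\tag{S7}$$

Let $Q=\max_{x\in[0,1]}\|g(x)\|_1$, attained at $x_0$. On each half of $[0,1]$, every signed sum $\sum_k\pm g_k$ is a polynomial of degree at most $d$, bounded by $Q$. The first fact therefore gives
$$\|g(x)-g(x')\|_1\le4d^2Q|x-x'|.$$
Apply Definition 2 to $y=g(x_0)$. It provides a marker $j$ with $|x_j-x_0|\le\sigma/(8d^2)$ and
$$|\Phi_j(g)|\ge\sigma Q-4d^2Q\,\frac{\sigma}{8d^2}=\frac{\sigma Q}2.$$

On the other hand, $\sum_k\theta_*^kg_k(x)$ is bounded by $Q$ in absolute value. It equals a polynomial of degree at most $d$ minus $\frac12\Psi(g)|x-\frac12|$. The second fact gives $b|\Psi(g)|/(2d)\le Q$. These two bounds prove (S7) for $\gamma=b\sigma/(8d)$. □

*Proof of Theorem 3.* Let $\zeta^k$ be $\zeta$ with its $k$-th coordinate flipped. We first bound the Kullback–Leibler divergence between the corresponding laws. The genetic data have the same distribution under both.

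The lineages of a haplotype at $t_k^0$ and $t_k^1$ differ with probability at most $2Tw$. When they differ, they reach distinct founders, whose alleles differ with probability $1/2$. The allele differences of the two haplotypes are independent and centered. Hence
$$\mathbb E\big[(X(t_k^0)-X(t_k^1))^2\big]\le2Tw.$$
For two laws on $\{-1,1\}$ with means $m,m'\in[-\frac12,\frac12]$, the divergence is at most the $\chi^2$ divergence, which is $(m-m')^2/(1-m'^2)\le\frac43(m-m')^2$. Summing over the $n/D$ groups,
$$\mathrm{KL}(\mathbb P_\zeta\,\|\,\mathbb P_{\zeta^k})\le\kappa:=3nTw\beta^2/D.$$

Let $A_{\zeta,k}$ be the event that every reported interval contains a causal position of $\zeta$, and that one of length at most $w$ contains $t_k^{\zeta_k}$. The average $\bar p$ of $\mathbb P_\zeta[A_{\zeta,k}]$ over $\zeta$ and $k$ is at least $\pi-\alpha$.

Fix $\zeta$. On $A_{\zeta^k,k}$, some reported interval contains $t_k^{1-\zeta_k}$ and none of the other $2s-1$ positions. This interval is a false report under $\zeta$, and also under $\zeta^l$ for every $l\ne k$. Thus the events $A_{\zeta^k,k}$, for $k\le s$, are disjoint, and each implies an error under $\zeta$. It follows that
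$$\sum_{k=1}^s\mathbb P_\zeta[A_{\zeta^k,k}]\le\alpha.$$
The average $\bar q$ of $\mathbb P_{\zeta^k}[A_{\zeta,k}]$ is therefore at most $\alpha/s$.

By data processing and joint convexity of the divergence,
$$\kappa\ge\bar p\log\frac{\bar p}{\bar q}+(1-\bar p)\log\frac{1-\bar p}{1-\bar q}\ge\bar p\log\frac s\alpha-\log2.$$
Rearranging gives the result. □

*Proof of Corollary 1.* Whenever $Tw\le n^{-\epsilon/2}$ and $n$ is large, step 1 of Algorithm 1 gives $d_G\le d_0$. The constant $d_0$ depends only on $\alpha$, $\epsilon$ and the exponent bounding $M$. With $\delta=\sigma/(8d_0^2)$, Proposition 1 gives $\gamma_G\ge b\sigma/(8d_0)$.

Since $\log(Mn/\alpha)=O(\log n)$, the left inequality in (3) then holds for $w\ge Cw_n$, if $C$ is large enough. For this $C$ and $w\le2Cw_n$, we have $Tw\le2Cn^{-\epsilon}\log n\le n^{-\epsilon/2}$ once $n$ is large. This justifies the bound on $d_G$ and gives the right inequality in (3). Theorem 2 proves (a).

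For (b), note that $s\beta\le n^{-\epsilon/4}\le1/2$ for large $n$, and that $sw_n\to0$, so the construction fits in the genome. Moreover, $\log(s/\alpha)\ge(\epsilon/5)\log n$ for large $n$. Theorem 3 gives $\pi\le\alpha+15c/\epsilon+o(1)$, and we take $c=\eta\epsilon/30$. □
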